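# Reflexive Horn Multimodal Logics Are Decidable in the Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multimodal logics over classes of frames defined by universal Horn formulas. With two relations, transitive or not, finite satisfiability is known to be undecidable for some such formulas. We prove that it is decidable whenever the formula makes all the relations reflexive, with no restriction on their number or on how the clauses combine them. For each fixed formula of this kind, local and global finite satisfiability are in ExpTime, even for the modal μ-calculus, although the finite model property may fail. Both problems remain decidable when the Horn formula is part of the input.

## 1 Introduction

A multimodal logic has operators $\Diamond_1,\dots,\Diamond_n$, interpreted by binary relations $R_1,\dots,R_n$ on a set of worlds. It is *elementary* if its frames are those satisfying a first-order sentence $\Phi$. Many usual requirements, such as reflexivity, symmetry, transitivity and inclusions between relations, are universal Horn formulas.

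Michaliszyn [16] motivates these logics by synthesis: a modal formula describes the behaviour of a system, $\Phi$ describes its shape, and the task is to build a system satisfying both. If the system is to have finitely many states, the relevant problem is *finite* satisfiability.

Finiteness matters even for simple $\Phi$. Let $R_1,R_2$ be reflexive, let $R_1$ be transitive, and require $xR_1y\wedge yR_1x\Rightarrow xR_2y$. The formula
$$\Diamond_1p\wedge\Diamond_1\neg p\wedge(p\Rightarrow\square_2p)$$
holds everywhere in $\langle\mathbb N,\le,=\rangle$ when $p$ marks the even numbers. It holds everywhere in no finite structure of the class, since a maximal $R_1$-cluster would contain both a $p$-world and a $\neg p$-world.

With one relation, satisfiability and finite satisfiability are decidable for every equality-free universal Horn formula [19], which confirmed a conjecture from [13]. The same holds for universal formulas that imply transitivity [18]. For arbitrary universal formulas, no algorithm recognises the decidable cases [17]. With two relations, Horn formulas already give undecidability [19], and Michaliszyn [16] showed that making one or both relations transitive does not help.

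Positive results for several relations have relied on restricting the clauses. Regular grammar logics with converse allow inclusions of the form $R_{i_1}\circ\dots\circ R_{i_k}\subseteq R_i$ that generate regular languages. They are decidable [9] and have the finite model property [15]. Finite reasoning is also decidable in some richer logics with transitive relations [8, 10]. These results do not cover recursive clauses with arbitrary premises.

**Main results.** We show that if all the relations are reflexive, then no restriction on the Horn clauses is needed. The local and the global finite satisfiability problems are in ExpTime for each such $\Phi$, even for the μ-calculus (Theorem 1). Moreover, one algorithm solves them for all such $\Phi$ (Theorem 2). The clauses may freely combine, for example, transitivity, antisymmetry, converses, context-free inclusions such as $R_1\circ R_2\circ R_3\subseteq R_2$, and cyclic patterns such as $(R_1\circ R_2)\cap(R_2\circ R_1)\subseteq R_3$.

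On trees, reflexivity allows us to contract edges, so the effect of $\Phi$ is regular by Higman's lemma. The main difficulty is that finite structures have cycles, which trigger clauses, which create new edges and new cycles. We prove that a bounded amount of information per edge accounts for all the cycles that cannot be avoided. The other cycles are made harmless using Otto's acyclic groups [21].

## 2 Preliminaries

A *frame* is a tuple $\mathcal M=\langle M,R_1,\dots,R_n\rangle$ with $M\ne\emptyset$. A *structure* is a frame with a valuation of the propositional variables. We use the standard semantics of multimodal logic and of its extension by fixed points, the *μ-calculus*. The *two-way* μ-calculus also has modalities for the converse relations. The size of a formula is the number of its distinct subformulas.

A formula is *locally* satisfied in a structure if it holds at some world, and *globally* satisfied if it holds at all worlds. The problem $\Phi$-FINSAT (resp. $\Phi$-GFINSAT) asks whether a given formula is locally (resp. globally) satisfied in a finite structure whose frame satisfies $\Phi$.

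A *universal Horn formula* is a finite conjunction of universally quantified clauses, each with at most one positive literal. We write a clause as an implication from its *body* to its *head*. Equality is allowed.

A homomorphism of frames $f:\mathcal N\to\mathcal M$ is a *bounded morphism* if every $R_i$-successor of $f(u)$ is the image of an $R_i$-successor of $u$. When a valuation is pulled back along $f$, the worlds $u$ and $f(u)$ satisfy the same μ-calculus formulas.

We use three known results. A *subword* of a word is obtained by deleting any letters. A *product* is a language $Y_1\cdots Y_r$ in which each factor is $\{\varepsilon,a\}$ for a letter $a$, or $X^*$ for a nonempty set of letters $X$. Such an $X$ is a *starred set* of the product.

**Fact A** ([14]; in this form [1]). *Every subword-closed language over a finite alphabet is a finite union of products.*

**Fact B** ([3, 23]; see [5, Theorem 2.2]). *Satisfiability of the two-way μ-calculus with the global modality is in ExpTime, both over finite and over arbitrary structures.*

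The algorithms behind Fact B work on alternating automata with a state for each distinct subformula, so the bound applies to our measure of size.

For a finite set $E$, an *$E$-group* is a group $Q$ generated by $E$ in which the elements of $E$ are distinct nontrivial involutions. We write $Q[\alpha]$ for the subgroup generated by $\alpha\subseteq E$. A *coset cycle* of length $k\ge2$ is a sequence $(g_j,\alpha_j)_{j\in\mathbb Z_k}$ such that, for all $j$,
$$g_{j+1}\in g_jQ[\alpha_j]\quad\text{and}\quad g_jQ[\alpha_{j-1}\cap\alpha_j]\cap g_{j+1}Q[\alpha_j\cap\alpha_{j+1}]=\emptyset .$$
The group is *$N$-acyclic* if it has no coset cycle of length at most $N$.

**Fact C** ([21]; see also [22, Section 5]). *For every finite $E$-group $Q_0$ and every $N$, there is a finite $N$-acyclic $E$-group with a generator-preserving homomorphism onto $Q_0$.*

## 3 Decidability of reflexive Horn multimodal logics

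Let $RHF(n)$ be the set of universal Horn formulas over $R_1,\dots,R_n$ that imply the reflexivity of every $R_i$.

**Theorem 1.** *For every $n$ and every $\Phi\in RHF(n)$, the problems $\Phi$-FINSAT and $\Phi$-GFINSAT are in ExpTime, for multimodal logic and for the μ-calculus.*

**Theorem 2.** *These problems remain decidable when $n$ and $\Phi\in RHF(n)$ are part of the input.*

We first simplify $\Phi$. In a reflexive frame, a constant assignment makes every atom true. So if some clause has no head, then $\Phi$ has no models. We assume that every clause has a head.

We also assume that $\Phi$ is equality-free. Otherwise, replace equality by a new relation $R_{n+1}$, add the Horn clauses saying that it is a congruence, and replace each propositional variable $p$ of the input by $\square_{n+1}p$. A model of the old problem gives a model of the new one by reading $R_{n+1}$ as equality. In the other direction we take the quotient by $R_{n+1}$.

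The plan is to show that, up to bounded morphisms, the finite frames satisfying $\Phi$ correspond to finite labelled graphs with a simple condition on cycles. This condition is expressible in the two-way μ-calculus.

### 3.1 Describing $\Phi$ by languages

The *positive letters* are the indices $i\in\{1,\dots,n\}$ and the pairs $(i,C)$ with $i\in C\subseteq\{1,\dots,n\}$. The alphabet $\Lambda$ consists of the positive letters $a$ and their formal inverses $\bar a$, where $\bar{\bar a}=a$. The inverse $\bar w$ of a word is obtained by reversing it and inverting each letter.

In a reflexive frame, letters denote relations:

- $[\![i]\!]=R_i$;
- $[\![(i,C)]\!]$ consists of the pairs $(u,v)\in R_i$ such that $u$ is reachable from $v$ along $\bigcup_{j\in C}R_j$;
- $[\![\bar a]\!]$ is the converse of $[\![a]\!]$.

Words denote compositions and languages denote unions. Every letter denotes a reflexive relation, so $[\![w]\!]\subseteq[\![w']\!]$ whenever $w$ is a subword of $w'$.

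For a nonempty set of indices $B$, let $K_B=\{(i,B):i\in B\}$, and let $\bar K_B$ be the set of inverses of these letters. Let $\Lambda_B$ consist of all letters $(i,C)$ with $C\subseteq B$ and their inverses. Fix a word $z_B$ listing $K_B$. We call $z_B$ and $\bar z_B$ the *cycle words of type $B$*. For either cycle word $z$,
$$[\![\Lambda_B^*]\!]=\bigcup_k[\![z^k]\!].\tag{1}$$
Indeed, both sides are the relation of mutual reachability along $\bigcup_{j\in B}R_j$.

A set $X\subseteq\Lambda$ is *closed* if it contains $\Lambda_B$ whenever it contains $K_B$ or $\bar K_B$.

A *$\Lambda$-graph* is a directed multigraph whose edges carry positive letters. A *walk* may cross an $a$-edge forwards, reading $a$, or backwards, reading $\bar a$. It is *directed* if all its steps go forwards. The *path graph* of a word $w$ is the simple path that reads $w$. Given languages $L=(L_1,\dots,L_n)$ over $\Lambda$ and a $\Lambda$-graph $G$, let $L(G)$ be the frame on the vertices of $G$ in which $uR_iv$ holds iff some walk from $u$ to $v$ reads a word of $L_i$.

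We call $L$ *admissible* if the following hold.

- **(A1)** Each $L_i$ is subword-closed and contains $i$ and all the letters $(i,C)$.
- **(A2)** Suppose that the variables of a clause with head $xR_iy$ are placed on the path graph $G$ of $w$, with $x$ at the start and $y$ at the end. If the body holds in $L(G)$, then $w\in L_i$.
- **(A3)** Each $L_i$ is a finite union of products whose starred sets are closed.

We call $L$ *sound* if $[\![L_i]\!]\subseteq R_i$ holds for all $i$ in every frame satisfying $\Phi$. Under (A1), an atom holds in $L(T)$, for a tree $T$, iff the simple path between its arguments reads a word of the relevant language.

**Lemma 3.** *If $L$ satisfies (A1) and (A2), then $L(T)\models\Phi$ for every $\Lambda$-graph $T$ whose underlying undirected graph is a tree.*

*Proof.* Take an assignment satisfying the body of a clause with head $xR_iy$. Send each vertex to the nearest vertex of the simple path from $x$ to $y$. Every walk becomes a walk on this path that reads a subword of its original label. So the body holds on the path, and (A2) gives the head. ∎

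Consider one more condition.

- **(Cyc)** If $z$ is a cycle word of type $B$ and $w_1z^kw_2\in L_i$ for all $k$, then $w_1sw_2\in L_i$ for all $s\in\Lambda_B^*$.

Conditions (A1), (A2) and (Cyc) are preserved under intersections. Let $L^0$ be the least tuple that satisfies them.

**Lemma 4.** *$L^0$ is sound and admissible.*

*Proof.* Let $S_i$ be the set of words $w$ such that $[\![w]\!]\subseteq R_i$ in every frame satisfying $\Phi$. The tuple $S$ satisfies (A1) by reflexivity, and (Cyc) by (1). For (A2), a pair in $[\![w]\!]$ gives a map from the path graph $G$ of $w$ into the frame. This map is a homomorphism from $S(G)$, so the body holds in the frame, and hence so does the head. Thus $L^0_i\subseteq S_i$, and $L^0$ is sound.

By Fact A, $L_i^0$ is a finite union of products. Suppose that $PX^*P'\subseteq L_i^0$ and that $X$ contains $K_B$ or $\bar K_B$. Then $P(X\cup\Lambda_B)^*P'\subseteq L_i^0$. This follows by induction on the number of letters outside $X$ in the middle part, applying (Cyc) to one such letter. Enlarging the starred sets repeatedly in this way gives (A3). ∎

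### 3.2 From finite frames to stable graphs

An *$X$-walk* is a walk that reads only letters of $X$. One of its steps, reading $a$, is *one-way* if $\bar a\notin X$. A $\Lambda$-graph is *stable* if, for every closed $X$, no $X$-walk that returns to its starting vertex has a one-way step.

**Proposition 5.** *Let $L$ be sound and admissible, and let $u_0$ be a world of a finite frame $\mathcal M\models\Phi$. There are a finite stable $\Lambda$-graph $G$ and a bounded morphism $L(G)\to\mathcal M$ whose image contains $u_0$.*

*Proof.* We deal first with directed cycles and then with arbitrary ones.

*Directed cycles.* We label edges so that a cycle using exactly the indices in $B$ reads every letter of $K_B$. This requires us sometimes to forget that an edge lies on a cycle with fewer indices. A version of the latest appearance record [11] tells us when to forget.

The vertices of the graph $G_0$ are the triples $(u,\ell,t)$, where $u\in M$, $\ell$ is a list of all the indices in some order, and $t:\{1,\dots,n\}\to\{1,\dots,n\}$. For all $i$ and $v$ with $uR_iv$ there is an edge from $(u,\ell,t)$ to $(v,\ell',t')$, obtained as follows.

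1. Let $h$ be the place of $i$ in $\ell$. Move $i$ to the front to get $\ell'$.
2. Replace every value $t(j)$ by $\max(t(j),h)$.
3. Find the shortest prefix of $\ell'$, of length at least $t(i)$, whose set of entries $C$ satisfies $(u,v)\in[\![(i,C)]\!]$. Label the edge $(i,C)$. If there is no such prefix, label it $i$.
4. Reset $t(i)$ to $1$. The result is $t'$.

Consider a nonempty directed walk in $G_0$ that returns to its start. Let $B$ be the set of indices it uses and $A$ the set of letters it reads. We claim that
$$K_B\subseteq A\subseteq\Lambda_B.\tag{2}$$

After a full turn, the members of $B$ occupy the first $|B|$ places of the list. Hence they do so at every vertex of the walk, and always $h\le|B|$. Each $t(i)$ with $i\in B$ is reset during a turn, so it never exceeds $|B|$. The walk projects to a cycle of $\mathcal M$ with indices in $B$, so the prefix of length $|B|$ always qualifies in step 3. This gives $A\subseteq\Lambda_B$.

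The index at place $|B|$ stays there until it is used, so some step has $h=|B|$. That step raises $t(i)$ to $|B|$ for every $i\in B$. The first use of $i$ from that step on is therefore labelled $(i,B)$. This proves (2).

By (2), a closed set that contains all the letters of $A$, or all their inverses, contains both.

*Arbitrary cycles.* We add ranks, following an idea from [3]. Let $T$ be the tree of finite directed walks of $G_0$ that start at a fixed vertex over $u_0$, with the inherited edge labels. Let $G_0$ have $k$ edges, and let $X$ be closed.

An $X$-walk in $T$ cannot cross the edge of a one-way step in the opposite direction. So it crosses that edge once, and the edge lies on the simple path between the ends of the walk. This path is itself an $X$-walk, which first ascends and then descends. In neither part can two one-way steps project to the same edge of $G_0$, as this would contradict the consequence of (2) just noted. Hence an $X$-walk in $T$ has at most $2k$ one-way steps.

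Let $\rho_X(\xi)\le2k$ be the greatest number of one-way steps on an $X$-walk starting at $\xi$. Along an $X$-walk, $\rho_X$ never increases, and it decreases at each one-way step.

Form $G$ by identifying the vertices of $T$ that project to the same vertex of $G_0$ and agree on $\rho_X$ for all closed $X$. Merge parallel edges with equal labels. Then $G$ is finite. The functions $\rho_X$ retain their monotonicity on $G$, so $G$ is stable.

The projection $G\to\mathcal M$ sends every $a$-edge to a pair in $[\![a]\!]$. By soundness, it is a homomorphism from $L(G)$. If $uR_iv$, then every vertex over $u$ has an edge labelled $i$ or $(i,C)$ to a vertex over $v$. By (A1), the projection is a bounded morphism. ∎

### 3.3 From stable graphs to finite frames

Even for stable $G$, the frame $L(G)$ need not satisfy $\Phi$, because the body of a clause may wrap around a cycle. We remove such matches by passing to a finite group.

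Let $F=\langle E\mid e^2=1\text{ for }e\in E\rangle$, whose Cayley graph is a tree. For an $E$-group $Q$, let $\eta:F\to Q$ be the natural map. A *constraint* is a triple $(x,\alpha,y)$ with $\alpha\subseteq E$. A map $h$ into an $E$-group $H$ *satisfies* it if $h(x)^{-1}h(y)\in H[\alpha]$. A *lift* of a map $h$ into $Q$ is a map $\hat h$ into $F$ with $\eta\hat h=h$.

The next lemma is in the spirit of the strengthened Ash and Herwig–Lascar theorems of [2]. We derive it directly from acyclicity.

**Lemma 6.** *If $Q$ is $4k$-acyclic and a map $h$ into $Q$ satisfies a set of at most $k$ constraints, then some lift of $h$ satisfies them too.*

*Proof.* The map $\eta$ sends $F[\alpha]$ onto $Q[\alpha]$. So once one end of a constraint is lifted, the other can be lifted to satisfy it. Thus lifts extend along any tree of constraints.

Next consider a single cycle $g_{j+1}\in g_jQ[\alpha_j]$, $j\in\mathbb Z_l$, with $l\le4k$. We lift it by induction on $l$, the case $l=1$ being trivial. As it is not a coset cycle, there are $j$ and
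$$q\in g_jQ[\alpha_{j-1}\cap\alpha_j]\cap g_{j+1}Q[\alpha_j\cap\alpha_{j+1}].$$
Replace $g_j,g_{j+1}$ by the single point $q$ and drop $\alpha_j$. Lift this shorter cycle, and let $\hat q$ be the lift of $q$. Now lift $g_j$ inside $\hat qF[\alpha_{j-1}\cap\alpha_j]$ and $g_{j+1}$ inside $\hat qF[\alpha_j\cap\alpha_{j+1}]$. All the original constraints hold.

In general, we add the constraints one at a time. We may ignore points that occur in no constraint, so there are at most $2k$ points. Suppose that $\hat h$ satisfies the constraints added so far, and take the subtree of the Cayley graph of $F$ spanned by its image. Call the image points and the branching points of this subtree *nodes*. There are at most $4k$ nodes, and they cut the subtree into paths. Regard each path as a constraint between two nodes, labelled by the set of generators on it.

Any lift of $\eta$ on the nodes that satisfies these path constraints also satisfies each earlier constraint $(x,\alpha,y)$. This is because the simple path from $\hat h(x)$ to $\hat h(y)$ uses only generators from $\alpha$. The path constraints together with the next constraint form a connected graph with exactly one cycle, of length at most $4k$. Lift this cycle and extend the lift along the remaining trees. ∎

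**Proposition 7.** *Let $L$ be admissible, and let $v_0$ be a vertex of a finite stable $\Lambda$-graph $G$. There are a finite frame $\mathcal N\models\Phi$ and a bounded morphism $\mathcal N\to L(G)$ whose image contains $v_0$.*

*Proof.* We may assume that $G$ has no loops. Otherwise pass to $G\times\{0,1\}$, where every edge changes the second coordinate. This preserves stability, and the projection is a bounded morphism of the associated frames.

Let $V$ and $E$ be the vertices and edges of $G$. The group $F$ acts on $V$ from the right: $e$ swaps its two ends and fixes all other vertices. Fix decompositions of the $L_i$ as in (A3), with at most $r$ factors in each product. Let clause bodies have at most $k$ atoms, and put $s=2r+r(2|V|+1)$. Apply Fact C to the image of $F$ in $\mathrm{Sym}(V)\times\mathbb Z_2^E$. We obtain a finite $4ks$-acyclic $E$-group $Q$ through which the action factors.

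For $H\in\{F,Q\}$, label the steps of the Cayley graph of $H$ by words. If the edge $e$ carries the letter $a$, then the step from $g$ to $ge$ reads

- $a$, if $v_0g$ is the source of $e$;
- $\bar a$, if $v_0g$ is the target of $e$;
- $a\bar a$ otherwise, in which case we call the step *idle*.

Let $\mathcal N_H$ be the frame on $H$ in which $gR_ig'$ holds iff some walk from $g$ to $g'$ reads a word of $L_i$. We show that $\mathcal N=\mathcal N_Q$ works.

The map $g\mapsto v_0g$ is a bounded morphism $\mathcal N_Q\to L(G)$. Indeed, deleting the idle steps turns a walk in $Q$ into a walk in $G$ that reads a subword. Conversely, every walk in $G$ from $v_0g$ lifts to a walk from $g$ with the same label.

Subdividing the idle edges turns the Cayley graph of $F$ into a $\Lambda$-graph $T$ that is a tree, and $\mathcal N_F$ is an induced subframe of $L(T)$. So $\mathcal N_F\models\Phi$ by Lemma 3. Also, $\eta:\mathcal N_F\to\mathcal N_Q$ is a homomorphism, since it preserves the labels of steps.

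It remains to prove $\mathcal N_Q\models\Phi$. Consider a walk that witnesses an atom in $\mathcal N_Q$, and factor its label according to a product $Y_1\cdots Y_{r'}$ of the fixed decomposition. All but at most $2r$ steps have their whole label inside the part belonging to a single starred factor.

Consider the subwalk formed by such steps for one factor $X^*$. Let $\alpha_X$ be the set of edges of $G$ whose letter and inverse letter both lie in $X$. A step of the subwalk with generator outside $\alpha_X$ is not idle, and it is one-way. The non-idle steps project to an $X$-walk in $G$. By stability, its one-way steps start at distinct vertices, so there are at most $|V|$ of them.

The whole walk therefore splits into at most $s$ pieces, of two kinds:

- a single step with a generator $e$, to which we assign the set $\{e\}$;
- a subwalk inside a factor $X^*$ with all generators in $\alpha_X$, to which we assign the set $\alpha_X$.

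Regard each piece as a constraint between its ends. Any lift to $F$ that satisfies these constraints witnesses the same atom in $\mathcal N_F$. A single step lifts to a step with the same label, since $\eta$ is injective on $F[\{e\}]$. A piece of the second kind lifts to a walk with generators in $\alpha_X$, and every such walk reads a word of $X^*$.

Now take an assignment in $\mathcal N_Q$ that satisfies the body of a clause. Its atoms give at most $ks$ constraints. By Lemma 6, it lifts to an assignment satisfying the body in $\mathcal N_F$. The head holds there, and $\eta$ carries it back to the original assignment. ∎

### 3.4 Proof of Theorem 1

Fix a sound admissible tuple $L$, which exists by Lemma 4. We view $\Lambda$-graphs as frames for the two-way μ-calculus, with modalities $\langle a\rangle$ and $[a]$ for $a\in\Lambda$.

Given $\varphi$, obtain $\varphi^L$ by replacing each $\Diamond_i\psi$ with the disjunction of the formulas $\langle Y_1\rangle\cdots\langle Y_r\rangle\psi^L$ over the products of $L_i$, and dually for $\square_i$. Here
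$$\langle\{\varepsilon,a\}\rangle\chi=\chi\vee\langle a\rangle\chi,\qquad\langle X^*\rangle\chi=\mu Z.\Big(\chi\vee\bigvee_{a\in X}\langle a\rangle Z\Big),$$
with $Z$ fresh. Then $\varphi^L$ holds at a vertex of $G$ iff $\varphi$ holds there in $L(G)$. Its size is linear in that of $\varphi$.

For a closed set $X$, the formula
$$\mu Z.\nu Z'.\Big(\bigwedge_{a\in X,\ \bar a\in X}[a]Z'\ \wedge\bigwedge_{a\in X,\ \bar a\notin X}[a]Z\Big)$$
says that no infinite $X$-walk from the current vertex has infinitely many one-way steps. Let $\theta$ be the conjunction of these formulas. A finite $\Lambda$-graph is stable iff it satisfies $\theta$ globally.

By Propositions 5 and 7, $\varphi$ is locally (globally) satisfied in a finite structure over $\Phi$ iff $\varphi^L$ is locally (globally) satisfied in a finite structure that satisfies $\theta$ globally. Fact B completes the proof. ∎

### 3.5 Proof of Theorem 2

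We have to compute a sound admissible tuple from $\Phi$. Lemma 4 does not do this, since Fact A is not effective and (Cyc) has infinitely many premises.

**Proposition 8.** *From $\Phi$, an index $i$ and a product $P$, one can construct a finite game between Eve and Adam, with an ω-regular winning condition, such that:*

*(a) if Eve wins, then $[\![P]\!]\subseteq R_i$ in every frame satisfying $\Phi$;*

*(b) if $P\subseteq L_i^0$, then Eve wins.*

Such games are determined, the winner has a finite-memory winning strategy, and the winner can be computed [4].

Theorem 2 follows. Enumerate the tuples of finite unions of products with closed starred sets. For each tuple, test (A1) and (A2), and test whether Eve wins the game for each of its products. Condition (A2) is decidable because its counterexamples, written as words with the places of the variables marked, form an effectively regular language. By Lemma 4 and (b), a description of $L^0$ passes the tests. By (a), every tuple that passes is sound and admissible. We run the algorithm of Section 3.4 with the first one found.

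*Proof of Proposition 8.* Eve tries to derive $R_i$ along arbitrarily long words of $P$. She may do so in an infinite play, provided that she keeps shortening the same part of the word. A similar passage from unboundedness to an ω-regular condition is used for cost games [7].

**Positions.** Write $R_{\bar\imath}$ for the converse of $R_i$, so that an atom $xR_iy$ may also be written $yR_{\bar\imath}x$. Below, $j$ ranges over indices and barred indices.

A *stretch* over a nonempty word $z$ is either a factor of a power of $z$, or an expression $s\star s'$ in which $s$ is a proper suffix and $s'$ a proper prefix of $z$. The symbol $\star$ stands for any number of copies of $z$.

Let $P=Y_1\cdots Y_r$. A *row* consists of stretches in *slots* $0,\dots,r+1$. The stretches in the *outer* slots $0$ and $r+1$ are over cycle words. An *instance* of a row is a word obtained by replacing each $\star$ by a power of its $z$ and concatenating the stretches.

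A *position* consists of some $j$ and a row. Initially $j=i$ and the outer slots are empty. Slot $c$ holds $a$ if $Y_c=\{\varepsilon,a\}$, and it holds $\star$, over a word listing $X$, if $Y_c=X^*$. The instances of this row lie in $P$, and every word of $P$ is a subword of one of them.

**Rounds.** Let $m\ge1$ bound the number of variables in a clause, and put $d=6m$. A round has four steps.

1. Adam may replace some symbols $\star$ by powers $z^k$ with $k\le2d$.
2. Eve wins if the row spells $\varepsilon$. She also wins if $j$ is an index and the row spells $j$ or some $(j,C)$, or if $j=\bar l$ and the row spells the inverse of $l$ or of some $(l,C)$.
3. Eve makes the following choices.
   - She expands each $\star$ to $z^k\star z^{k'}$ with $k,k'\le d$.
   - In the resulting string she chooses at most $m$ disjoint nonempty *segments*. Each comes with a set $B$ such that all its letters, including those represented by a $\star$, lie in $\Lambda_B$. A segment that meets an outer stretch must contain that stretch.
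   - Parallel to each segment she draws a *detour* $z^k\star z^{k'}$, where $z$ is a cycle word of type $B$ and $k,k'\le d$.
   - She picks a clause with head $xR_jy$, and places $x$ at the start of the string and $y$ at its end. She places each other variable at an inner point of a detour, or at a point of the string not strictly inside a segment. Points are the ends and the gaps between symbols.
4. Adam picks a body atom, written $x'R_{j'}y'$ with $x'$ not to the right of $y'$. The new position consists of $j'$ and the row read from $x'$ to $y'$, where a detour is followed only if $x'$ or $y'$ lies strictly inside it.

In step 4, the parts of old stretches keep their slots. The part of a detour containing $x'$ goes to slot $0$, and the part of a detour containing $y'$ but not $x'$ goes to slot $r+1$. These slots are free by the condition on outer stretches. Full copies of $z$ next to a $\star$ in the same stretch are absorbed into it. Stretches without $\star$ have at most $(2d+2)|\Lambda|$ letters, so the game is finite.

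A player who cannot move loses. A slot *survives* a round if it contains a $\star$ that is passed on to the new row. It *shrinks* if it survives and at least one letter of its stretch is cut off. Eve wins an infinite play iff some slot survives all but finitely many rounds and shrinks infinitely often.

**Proof of (a).** Suppose that some frame satisfying $\Phi$ has a pair in $[\![P]\!]\setminus R_i$. Adam maintains an instance of the current row, together with a sequence of worlds realising it whose endpoints are not in $R_j$.

In step 1 he spells out every $\star$ that stands for at most $2d$ copies. Eve cannot win in step 2, and her expansions in step 3 fit the instance. By (1), the worlds at the ends of each segment are joined by a realisation of its detour. Her placement is thus an assignment in the frame that falsifies the head. Adam picks a false body atom and keeps the corresponding part of the realisation.

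The actual length of a surviving stretch never increases, and it decreases when the slot shrinks. So Adam wins.

**Proof of (b).** Suppose that Adam wins, and fix a finite-memory winning strategy. We construct a tuple $L'$ that satisfies (A1), (A2) and (Cyc) but has $P\not\subseteq L_i'$. This implies $P\not\subseteq L_i^0$.

A *state* is a pair of a position and a memory value reachable under the strategy. For a state $\tau$ and a slot $c$ containing $\star$, let $\kappa(\tau,c)$ be the greatest number of times that $c$ can still shrink while it keeps surviving. This number is finite, since otherwise Eve could win by repeating a cycle of states. Let $\kappa^*$ bound all these numbers, and put
$$b_0=2d+1,\qquad b_{k+1}=(d+1)b_k+d,\qquad b=b_{\kappa^*+1}.$$
An instance of $\tau$ is *large* if the $\star$ in each slot $c$ stands for at least $b_{\kappa(\tau,c)}$ copies.

A *variant* of a word is obtained by choosing any number of disjoint nonempty segments, each in some $\Lambda_B^*$, and replacing each by a *block* $z^b$, where $z$ is a cycle word of that type $B$. Restricting the segments, and dropping the blocks of those that become empty, shows the following.

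$(*)$ If $w_1$ is a subword of $w_0$, then every variant of $w_0$ has a subword that is a variant of $w_1$.

Call a word *$j$-bad* if it has a subword that is a variant of a large instance of a state with first component $j$. For each index $l$, let $L'_l$ consist of the words $w$ such that $w$ is not $l$-bad and $\bar w$ is not $\bar l$-bad. A large instance of the initial state lies in $P\setminus L_i'$. We verify the three conditions in contrapositive form, treating both reading directions at once.

*(A1).* Subword closure is immediate. A variant of length at most one involves no block and no $\star$. So if a letter required by (A1) were excluded, Eve would win from a reachable state in step 2.

*(Cyc).* Let $w_1sw_2$ be $j$-bad, where $s\in\Lambda_B^*$, and let $z$ be a cycle word of type $B$. We show that $w_1z^bw_2$ is $j$-bad. Let $s'$ be the part of the witnessing variant that lies in $s$. If $s'$ is empty, the same variant works.

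Otherwise, collect the letters of the instance that occur in $s'$ or belong to a segment whose block meets $s'$. They form a nonempty segment. It lies in $\Lambda_B^*$, because a block meeting $s'$ has a type contained in $B$. Replace this segment by $z^b$ and keep the other blocks. The resulting variant is a subword of $w_1z^bw_2$.

*(A2).* Let the variables of a clause with head $xR_jy$ be placed on a $j$-bad word $w$, with $x$ at the start and $y$ at the end. We must find a body atom $x'R_{j'}y'$ that spans a $j'$-bad factor. Badness passes to superwords, so we may delete letters of $w$, carrying the variables along. We do so three times.

- We make $w$ itself a variant of a large instance of a state $\tau$.
- Using $(*)$, we shorten the instance to agree with Adam's choice in step 1 from $\tau$.
- If some segments meet the stretch in slot $0$, we extend the rightmost of them to contain that whole stretch, and delete the blocks of the others. This is legitimate because either all or none of the letters of a cycle word lie in a given $\Lambda_B$. We treat slot $r+1$ symmetrically.

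Call a segment and its block *active* if a variable lies strictly inside the block. Every variable not inside a block sits at a point of the instance. Mark the places of all the variables and the ends of the active segments. This makes at most $3m$ marks.

For each $\star$ of the row, and for each active block, consider the copies of $z$ that it comprises. At most $d$ of them contain or touch a mark, and we keep those. The others form at most $d+1$ runs. Replace a longest run, which is nonempty, by $\star$, and omit the other runs. Letters adjacent to marks are kept, so distinct marks stay distinct. The result is a legal move for Eve, with the active segments as her segments and the shortened active blocks as her detours.

Adam's strategy answers with an atom $x'R_{j'}y'$ and reaches a state $\tau'$. Let $w_0$ be the word read from $x'$ to $y'$ along the instance, before any runs were omitted, entering a block only if $x'$ or $y'$ lies strictly inside it. The factor of $w$ between $x'$ and $y'$ is a variant of $w_0$. By $(*)$, it suffices to find a large instance of $\tau'$ as a subword of $w_0$. We do this slot by slot.

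- In a slot without $\star$, take the kept letters.
- If slot $c$ survived without shrinking, then nothing was cut from its instance, because a cut would have removed a kept letter next to a mark. Take the old instance. It is long enough since $\kappa(\tau',c)\le\kappa(\tau,c)$.
- If slot $c$ shrank, then $\kappa(\tau',c)<\kappa(\tau,c)$. Take the kept letters and the longest run. This run has at least $(b_{\kappa(\tau,c)}-d)/(d+1)\ge b_{\kappa(\tau',c)}$ copies.
- If the $\star$ comes from a detour, do the same. The longest run of its block has at least $b_{\kappa^*}$ copies.

So the factor between $x'$ and $y'$ is $j'$-bad. This proves (A2), and with it Proposition 8 and Theorem 2. ∎

## 4 Discussion and conclusions

Reflexivity of all the relations makes finite satisfiability decidable for every universal Horn formula, whereas transitivity of all the relations does not [16]. The bound in Theorem 1 cannot be lowered in general. Global satisfiability over reflexive unimodal frames is ExpTime-hard [6], and by filtration it coincides with its finite version. Adding a universal relation transfers the hardness to the local problem.

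The unrestricted problems need only Section 3.1 and Fact B. A frame $\mathcal M\models\Phi$, viewed as a $\Lambda$-graph with labels $1,\dots,n$, satisfies $L(\mathcal M)=\mathcal M$. Conversely, a model of $\varphi^L$ unravels into a tree, to which Lemma 3 applies. So all four satisfiability problems studied in [16] are in ExpTime for each $\Phi\in RHF(n)$.

If $\Phi\in RHF(n)$ also makes all the relations symmetric, then multimodal logic without fixed points has the finite model property over $\Phi$. In this case every letter with index $i$ denotes $R_i$. So each starred set of the tuple $S$ from Lemma 4 can be enlarged to contain, with any letter, all the letters with the same index. These sets are closed and admit no one-way steps, so the proof of Proposition 7 works for every finite graph. Finally, $\varphi^S$ is a formula of PDL with converse, which has the finite model property, also for global satisfiability [12].

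For Horn formulas without reflexivity, decidability of satisfiability does not imply decidability of finite satisfiability; for non-Horn examples see [20]. Take a bimodal Horn formula $\Phi_0$ with undecidable GFINSAT [16]. Add a transitive relation $R_3$, and add the premise $zR_3z$, with $z$ fresh, to each clause of $\Phi_0$. Unravelling avoids $R_3$-loops, so over arbitrary structures we obtain the decidable fusion of K, K and K4. In a finite structure, the global formula $\Diamond_3\top$ forces an $R_3$-loop, and hence forces $\Phi_0$.

Our algorithm for Theorem 2 uses an unbounded search, and we have not determined the complexity of the problem when $\Phi$ is part of the input. We also do not know tight bounds on the size of the smallest finite models.

## References

1. P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design* 25, 2004.
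2. K. Auinger, J. Bitterlich, M. Otto. Finite approximation of free groups II: the theorems of Ash, Herwig–Lascar and Ribes–Zalesskii – revisited and strengthened. arXiv:2507.11685, 2025.
3. M. Bojańczyk. Two-way alternating automata and finite models. *ICALP*, 2002.
4. J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.
5. B. ten Cate, L. Segoufin. Unary negation. *Logical Methods in Computer Science* 9(3), 2013.
6. C.-C. Chen, I-P. Lin. The complexity of propositional modal theories and the complexity of consistency of propositional modal theories. *LFCS*, 1994.
7. T. Colcombet, C. Löding. Regular cost functions over finite trees. *LICS*, 2010.
8. D. Danielski, E. Kieroński. Finite satisfiability of unary negation fragment with transitivity. *MFCS*, 2019.
9. S. Demri, H. de Nivelle. Deciding regular grammar logics with converse through first-order logic. *J. Logic, Language and Information* 14, 2005.
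10. T. Gogacz, Y. Ibáñez-García, F. Murlak. Finite query answering in expressive description logics with transitive roles. *KR*, 2018.
11. Y. Gurevich, L. Harrington. Trees, automata, and games. *STOC*, 1982.
12. D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.
13. E. Hemaspaandra, H. Schnoor. On the complexity of elementary modal logics. *STACS*, 2008.
14. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
15. S. Kikot, I. Shapirovsky, E. Zolin. Filtration safe operations on frames. *Advances in Modal Logic* 10, 2014.
16. J. Michaliszyn. Elementary multimodal logics. arXiv:1809.03254, 2018.
17. J. Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199, 2026.
18. J. Michaliszyn, J. Otop. Elementary modal logics over transitive structures. *CSL*, 2013.
19. J. Michaliszyn, J. Otop, E. Kieroński. On the decidability of elementary modal logics. *ACM Trans. Computational Logic* 17(1), 2015.
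20. J. Michaliszyn, J. Otop, P. Witkowski. Satisfiability vs. finite satisfiability in elementary modal logics. *GandALF*, 2012.
21. M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM* 59(1), 2012.
22. M. Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664.
23. M. Y. Vardi. Reasoning about the past with two-way automata. *ICALP*, 1998.
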